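# Learning Automata for Non-Linear Stochastic Proportional Polling: Exact Convergence and Optimal Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Non-linear Stochastic Proportional Polling (NSPP) problem asks a Learning Automaton (LA) to poll each action in proportion to a reward probability that itself depends on the polling probability. Yazidi, Hammer and Leslie proved that a two-timescale LA with forced exploration converges to an approximate solution. This paper strengthens their theorem in three ways. First, their LA needs neither forced exploration nor separated timescales, and without exploration its limit is the exact solution. Second, an LA with no tuning parameter has cumulative Kullback–Leibler loss at most $H(2+9\ln(1+T/4n))$ over $T$ steps with $n$ actions. Here $H$ is the sum of the reciprocal equilibrium reward probabilities, and no smoothness is assumed. Third, we determine the exact worst-case constant in front of $\ln T$. The new LA attains it, and no algorithm can improve it.**

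Keywords: *Learning Automata, Proportional Polling, Stochastic Approximation, Minimax Loss.*

## I. Introduction

A Learning Automaton repeatedly draws an action and revises its action probabilities from a binary response. Most automata seek the single best action. When the actions are users of a shared resource, the goal is instead to serve each user in proportion to its demand [2], [3]. The NSPP problem adds a feedback effect: polling an action more often makes it less likely to be rewarded.

To our knowledge, the strongest guarantee for this problem is Theorem 1 of Yazidi, Hammer and Leslie [1]. It assumes Lipschitz, strictly decreasing reward functions, an exploration rate $\epsilon>0$, and two stepsizes whose ratio tends to zero. It gives almost sure convergence, without a rate, to a point that depends on $\epsilon$.

Our contributions are the following.

1) **Exact convergence (Theorem 1).** The LA of [1] converges also for $\epsilon=0$, and for any limiting ratio of the stepsizes. Apart from mild positivity conditions, the reward functions need only be continuous and non-increasing.

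2) **A finite-time guarantee (Theorem 2).** A tuning-free LA converges to the exact solution with error of order $t^{-1/2}$. Its cumulative loss is logarithmic at every horizon, however steep the reward functions are. With a fixed $\epsilon>0$, the loss of the LA of [1] is in general linear.

3) **Optimality (Theorem 3).** The finite-time bound is tight up to a universal factor beyond an explicit horizon, and the asymptotic constant is exactly optimal in the worst case.

Section II discusses earlier work and Section III sets up the problem. Section IV treats the LA of [1]. Section V presents the new LA and the lower bounds, and Section VI concludes.

## II. Preliminaries

Polling in proportion to running reward estimates is due to Papadimitriou and co-authors [2], [3]. Yazidi et al. [1] added a slow update of the polling vector and used relative entropy as a Lyapunov function. Armstrong [4] recently studied a reward-penalty rule with a different interior equilibrium. For more than two actions, its convergence is proved on the event that no action probability approaches zero. For the LA of [1], we prove that this event has probability one.

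When the reward probabilities are constant, proportional polling is a case of response-adaptive randomization. Designs attaining the Cramér–Rao bound are known there [5]. It is also a case of fair exposure in bandits. For general Lipschitz merit functions bounded below by $\gamma$, Wang et al. [6] obtain cumulative $\ell_1$ error $\tilde O(\sqrt{nT}/\gamma)$ with high probability. When merit equals the reward probability, Theorem 2 and Pinsker's inequality give $O(\sqrt{nT\ln T/\gamma})$ in expectation, even if the rewards depend on the polling vector.

For general decision-dependent distributions, Cutler, Díaz and Drusvyatskiy [7] prove asymptotic optimality of averaged iterates under smoothness assumptions. Logarithmic cumulative loss in scalar stochastic approximation goes back to Lai and Robbins [8]. Our bounds concern the vectors actually played, and they need no derivatives.

We borrow three tools. Proposition 1 adds a storage function for the strategy update to a Fenchel-type gap for the payoff filter. This idea comes from the passivity theory of population games [9], [10], and we adapt it to filters whose speed depends on the state. The new LA uses importance weighting, as in [11]. The lower bound uses the van Trees inequality [12].

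## III. Problem formulation

### A. The model and the loss

There are $n\ge2$ actions, and $\Sigma$ denotes the probability simplex. At time $t=0,1,\dots$, the LA chooses a vector $x\in\Sigma$ and draws an action $i(t)$ from it. If $i(t)=i$, it observes $v(t)\sim\text{Bernoulli}(p_i(x_i))$. We write $E_t$ for expectation given the history before this draw.

An *environment* is a family of continuous, non-increasing functions $p_i:[0,1]\to[0,1]$ such that

$$p_i(0)>0\ \text{ for all } i,\qquad \sum_i p_i(x_i)>0\ \text{ for all }x\in\Sigma. \tag{1}$$

Strictly decreasing functions satisfy (1). So does the test case LINE4 of [1], which the theorem there does not cover.

A *solution* is a vector $x^*\in\Sigma$ with $p_i^*=Sx_i^*$ for all $i$, where $p_i^*=p_i(x_i^*)$ and $S=\sum_jp_j^*$. If the LA plays $x(0),x(1),\dots$, its loss is

$$R_T=E\sum_{t=0}^{T-1}K(x(t)),\qquad K(x)=\mathrm{KL}(x^*\|x)=\sum_ix_i^*\ln\frac{x_i^*}{x_i}.$$

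Pinsker's inequality gives $\|x-x^*\|_1^2\le2K(x)$. Hence $R_T$ also controls the root mean squared error along the trajectory, a criterion used in [1]. Our bounds involve

$$H=\sum_i\frac1{p_i^*},\qquad H_*=\sum_i\frac{(1-x_i^*)(1-p_i^*)}{p_i^*}.$$

We will often use the following elementary bounds, valid for $a,b>0$:

$$\frac{(a-b)^2}{2\max(a,b)}\le a\ln\frac ab-a+b\le\min\left\{\frac{(a-b)^2}{b},\ \frac{(a-b)^2}{2\min(a,b)}\right\}. \tag{2}$$

### B. Characterization of the solution

**Lemma 1.** *Every environment has a unique solution, and all $x_i^*$ and $p_i^*$ are positive. If $g$ satisfies $(r-1)g(r)\ge0$ for all $r>0$, then every $x\in\Sigma$ with positive entries satisfies*

$$\sum_ip_i(x_i)\,g(x_i/x_i^*)\le S\sum_ix_i^*\,g(x_i/x_i^*). \tag{3}$$

*Proof.* By Brouwer's theorem, the map $x\mapsto(p_i(x_i)/\sum_jp_j(x_j))_i$ has a fixed point. Its entries are positive because $p_i(0)>0$.

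Uniqueness follows as in [1]. A second solution $x$, with constant $S'$, has some $x_i>x_i^*$ and some $x_j<x_j^*$. The first forces $S'<S$ and the second forces $S'>S$.

Finally, monotonicity gives $(p_i(x_i)-p_i^*)\,g(x_i/x_i^*)\le0$ for each $i$. Summing proves (3). □

## IV. The two-timescale LA without exploration or separation

### A. Details of the scheme

Fix $\epsilon\in[0,1)$, and put $m(u)=\epsilon/n+(1-\epsilon)u$ and $q_i=p_i\circ m$. The LA of [1] starts from $x_i(0)=1/n$ and $\hat p(0)\in[0,1]^n$. It polls action $i$ with probability $m(x_i(t))$ and updates

$$\begin{aligned}
\hat p_i(t+1)&=\hat p_i(t)+\alpha_t\,\mathbb I_{i(t)=i}\,[v(t)-\hat p_i(t)],\\
x_i(t+1)&=x_i(t)+\theta_t\Big[\hat p_i(t)-x_i(t)\sum_j\hat p_j(t)\Big].
\end{aligned} \tag{4}$$

Throughout this section we assume the following.

- **(A1)** $q$ is an environment.
- **(A2)** The stepsizes are deterministic, with $0<\alpha_t\le1$ and $0<\theta_t<1/n$, and
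$$\sum_t\alpha_t=\sum_t\theta_t=\infty,\quad\sum_t\alpha_t^2<\infty,\quad\theta_t\to0,\quad\theta_t/\alpha_t\to\rho\in[0,\infty].$$
- **(A3)** If $\epsilon=0$, then all $\alpha_t<1$ and all $\hat p_i(0)>0$. If $\rho=\infty$, then all $q_i(1)>0$.

The setting of [1] is a special case, with $\epsilon>0$ and $\rho=0$. In this section only, $x^*$, $q^*$ and $S$ refer to the environment $q$. For $\epsilon=0$ this is $p$ itself.

### B. Bounds on the polling probabilities

Exploration was introduced in [1] to ensure that every action keeps being polled. The scheme does this by itself.

**Lemma 2.** *Almost surely, $\inf_tx_i(t)>0$ for all $i$. If $\rho=\infty$, then also $\liminf_t\hat p_i(t)>0$.*

*Proof.* Fix $i$ and write $X_k=x_i(k)$ and $Y_k=\hat p_i(k)$. By (4),

$$X_{k+1}\ge(1-n\theta_k)X_k+\theta_kY_k\ge\min\{X_k,Y_k/n\}. \tag{5}$$

The first inequality shows that $X_k>0$ for all $k$.

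Choose $c\in(0,1]$ with $a:=q_i(c)>0$, taking $c=1$ if $\rho=\infty$. Let $d_k=\alpha_k\mathbb I_{i(k)=i}(v(k)-a/2)$. The series $\sum_k(d_k-E_kd_k)$ converges almost surely, and we fix a sample path on which it does. Two facts follow from the definitions:

- If $X_k\le c$, then $E_kd_k\ge\frac a2\alpha_km(X_k)$.
- If $Y_k\le a/2$, then $Y_{k+1}\ge Y_k+d_k$ and $Y_{k+1}\ge Y_k(1+2d_k/a)$.

Suppose that $X_k\le c$ for $s\le k<t$. Let $s_1\in[s,t]$ be the least index such that $Y_k\le a/2$ for $s_1\le k<t$. Then $s_1=s$ or $Y_{s_1}\ge a/2-\alpha_{s_1-1}$. Iterate the two inequalities from $s_1$, using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. This gives

$$Y_t\ge\min\Big\{\frac a2,\ \frac a2\sum_{k=s}^{t-1}\alpha_km(X_k)\Big\}-o(1), \tag{6}$$

$$Y_t\ge(1-o(1))\min\{a/2,\ Y_s\}, \tag{7}$$

where $o(1)\to0$ as $s\to\infty$, uniformly in $t$.

*Case 1: $X_k\le c$ for all large $k$.* This always holds when $\rho=\infty$. Then $\liminf Y_t>0$, by (6) if $\epsilon>0$ and by (7) and (A3) if $\epsilon=0$. Now (5) gives $\inf X_t>0$.

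*Case 2: $X_k>c$ infinitely often.* Then $\rho<\infty$, so $\theta_k\le\bar\rho\alpha_k$ for some finite $\bar\rho$. Take a large $t$ with $X_t<c/2$. Let $s-1$ be the last earlier time with $X>c$, and let $s'\ge s$ be the first time with $X<c/2$. Note that $s\to\infty$ as $t\to\infty$.

One step lowers $X$ by at most $n\bar\rho\alpha_k$. For large $s$ we therefore have $X_{s'}\ge c/4$ and $\sum_{k=s}^{s'-1}\alpha_k\ge c/(3n\bar\rho)$. Moreover, $m(X_k)\ge m(c/2)$ for $s\le k<s'$. By (6), $Y_k\ge\eta$ for $s'\le k\le t$, where $\eta>0$ does not depend on $t$. Then (5) yields $X_t\ge\min\{c/4,\eta/n\}$. □

### C. Convergence proofs

For finite $\rho$, the mean dynamics of (4) are

$$\dot y_i=m(x_i)\,(q_i(x_i)-y_i),\qquad\dot x_i=\rho\,(y_i-\lambda x_i),\qquad\lambda=\sum_jy_j. \tag{8}$$

For $c>0$, let $\mathcal K_c=[0,1]^n\times\{x\in\Sigma:\min_ix_i\ge c\}$. Call a solution of an ODE *entire* if it is defined for all real times.

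**Proposition 1.** *If $0<\rho<\infty$, every entire solution of (8) in $\mathcal K_c$ is constant and equal to $(q^*,x^*)$.*

*Proof.* Put $\omega(u)=m(u)/u$ and $h_i=y_i/x_i$, and define

$$U=\frac12\Big(\sum_i\frac{y_i^2}{x_i}-\lambda^2\Big),\qquad F_i=\max_{c/2\le u\le1}\int_u^{x_i}\omega(z)\,(y_i-q_i(z))\,dz\ \ge0 .$$

Since $\dot x_i=\rho x_i(h_i-\lambda)$ and $\sum_i\dot x_i=0$,

$$\begin{aligned}\rho\dot U&=\rho\sum_i(h_i-\lambda)\dot y_i-\frac\rho2\sum_i(h_i^2-\lambda^2)\dot x_i\\
&=\sum_i\omega(x_i)(q_i(x_i)-y_i)\dot x_i-\frac{\rho^2}2\sum_ix_i(h_i-\lambda)^2(h_i+\lambda).\end{aligned} \tag{9}$$

Along a solution, $F_i$ is Lipschitz and hence differentiable at almost every time. At such a time, fix a maximizer $u$. The integral with this fixed $u$ is differentiable in time, lies below $F_i$, and touches it. The two derivatives therefore agree:

$$\dot F_i=\omega(x_i)(y_i-q_i(x_i))\dot x_i-m(x_i)(y_i-q_i(x_i))\int_u^{x_i}\omega(z)\,dz. \tag{10}$$

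Whether $u\le x_i$ or $u\ge x_i$, monotonicity of $q_i$ gives $F_i\le(y_i-q_i(x_i))\int_u^{x_i}\omega(z)\,dz$.

Let $V=\rho U+\sum_iF_i$. The first terms of (9) and (10) cancel, so almost everywhere

$$\dot V\le-D,\qquad D=\frac{\rho^2}2\sum_ix_i(h_i-\lambda)^2(h_i+\lambda)+\sum_im(x_i)F_i .$$

The function $D$ is continuous and non-negative on $\mathcal K_c$. If $D=0$, then $h_i=\lambda$ and $F_i=0$ for all $i$. The latter makes $u=x_i$ an interior maximizer, so $y_i=q_i(x_i)$. By Lemma 1, $D$ can vanish only at $(q^*,x^*)$.

As $V$ is bounded, $\int_{\mathbb R}D<\infty$ along an entire solution. By compactness, the solution tends to $(q^*,x^*)$ along a sequence of times going to $+\infty$, and along another going to $-\infty$. Hence $\int_{\mathbb R}D\le V(q^*,x^*)-V(q^*,x^*)=0$, and $D$ vanishes identically. □

**Theorem 1.** *Under (A1)–(A3), $(\hat p(t),x(t))\to(q^*,x^*)$ almost surely. In particular, for $\epsilon=0$ the scheme (4) converges to the exact solution of the NSPP problem.*

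*Proof.* We have

$$\hat p_i(t+1)-\hat p_i(t)=\alpha_tm(x_i(t))\,[q_i(x_i(t))-\hat p_i(t)]+e_i(t),$$

where the $e_i(t)$ are martingale differences bounded by $2\alpha_t$. Fix a sample path on which every $\sum_te_i(t)$ converges and Lemma 2 holds. The iterates then lie in some $\mathcal K_c$. By Lemma 4 in Appendix A, each limit point lies on an entire solution of the relevant ODE.

*Case $0<\rho<\infty$.* Apply Lemma 4 with stepsize $\alpha_t$, and then Proposition 1.

*Case $\rho=0$.* With stepsize $\alpha_t$, the ODE is (8) with $\dot x=0$. Its bounded entire solutions satisfy $y_i=q_i(x_i)$, so $\hat p_i(t)-q_i(x_i(t))\to0$.

Now apply Lemma 4 to $x(t)$ alone, with stepsize $\theta_t$. The ODE is $\dot x_i=q_i(x_i)-x_i\sum_jq_j(x_j)$. By (3) and (2),

$$\dot K=\sum_iq_i(x_i)\Big(1-\frac{x_i^*}{x_i}\Big)\le-S\sum_i\frac{(x_i-x_i^*)^2}{x_i}\le-SK.$$

A bounded non-negative function on $\mathbb R$ with this property is zero. Hence $x(t)\to x^*$.

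*Case $\rho=\infty$.* After decreasing $c$, we have $\hat p_i(t)\ge c$ for large $t$. With stepsize $\theta_t$, the ODE is $\dot y=0$, $\dot x=y-\lambda x$. Its bounded entire solutions satisfy $x=y/\lambda$, so $x(t)-\hat p(t)/\sum_j\hat p_j(t)\to0$.

With stepsize $\alpha_t$, the ODE for $\hat p$ is therefore $\dot y_i=m(y_i/\lambda)(q_i(y_i/\lambda)-y_i)$. Put $u_i=y_i/q_i^*$, so that $y_i/\lambda=x_i^*u_i/\sum_jx_j^*u_j$. An index maximizing $u_i$ has $q_i(y_i/\lambda)\le q_i^*$. An index minimizing $u_i$ has $q_i(y_i/\lambda)\ge q_i^*$. Thus $G=\max_i|u_i-1|$ satisfies $\dot G\le-m(c/n)G$ almost everywhere. It follows that $G\equiv0$ on entire solutions in $[c,1]^n$, and $\hat p(t)\to q^*$. □

**Remark 1 (the cost of exploration).** Let $\epsilon>0$. The played vector tends to $(m(x_i^*))_i$, where the reward probabilities are proportional to $x^*$. This limit solves the original problem only if $m(x_i^*)=x_i^*$ for all $i$, that is, only if it is uniform. So $R_T$ grows linearly whenever the solution for $p$ is not uniform.

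**Remark 2 (the ratio cannot be arbitrary).** Take $n=2$, $\epsilon=0$ and $\hat p(0)=(0.9,0.1)$. Let $p_1=p_2$ equal $0.9$ on $[0,0.4]$ and $0.1$ on $[0.6,1]$. Alternate two kinds of time blocks:

- blocks with $\sum\theta_t\ge10$ and $\sum\alpha_t\le0.01$;
- blocks with $\sum\alpha_t\ge100$ and $\sum\theta_t\le0.01$.

Long blocks allow $\theta_t\to0$ and an arbitrarily small $\sum_t\alpha_t^2$. By Doob's inequality, all sums of $e_i(t)$ over intervals are then at most $0.01$ in modulus, with probability at least $1/2$. Consider this event.

If $\hat p$ starts a block of the first kind within $0.02$ of $(0.9,0.1)$, then $x_1$ ends it in $[0.86,0.94]$. During the next block $x_1$ stays in $[0.85,0.95]$. Summation by parts shows that $\hat p$ ends that block within $e^{-5}+0.01<0.02$ of $(0.1,0.9)$. By symmetry the oscillation continues forever. Some condition on $\theta_t/\alpha_t$ is therefore necessary.

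## V. A tuning-free LA with optimal loss

### A. Details of the scheme

Let $\tau_t=t+4n$ and start from $\hat p_i(0)=1$. At time $t$, the LA performs three steps.

a) *Polling.* Play $x_i(t)=\hat p_i(t)/\sum_j\hat p_j(t)$ and observe $i(t)$ and $v(t)$.

b) *Estimation.* Set
$$\tilde p_i=\hat p_i(t)+\mathbb I_{i(t)=i}\,\frac{v(t)-\hat p_i(t)}{\tau_{t+1}\,x_i(t)}.$$

c) *Flooring.* Set $\hat p_i(t+1)=\max\{\tilde p_i,c_t\}$, where $c_t>0$ solves
$$\tau_{t+1}c^2=4\sum_j\max\{\tilde p_j,c\}. \tag{11}$$

The root is unique, because the right side of (11) divided by $c^2$ decreases strictly from $\infty$ to $0$. We will see that the floor acts only finitely often.

### B. Bounds on the polling probabilities

We drop the time index and write $I=i(t)$ and $p_i=p_i(x_i(t))$. Put

$$\lambda=\sum_j\hat p_j,\qquad w=\tau\hat p,\qquad W=\sum_jw_j=\tau\lambda.$$

Likewise, put $\tilde w=(\tau+1)\tilde p$, $\tilde W=\sum_j\tilde w_j$ and $\tilde x=\tilde w/\tilde W$. With $\xi=v/x_I-\lambda$, step b) reads

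$$\Delta_i:=\tilde w_i-w_i=\lambda x_i+\xi\,\mathbb I_{I=i},\qquad\tilde W=W+v/x_I. \tag{12}$$

**Lemma 3.** *At all times, $0<\hat p_i\le1$, $x_iw_i\ge4$, $w_i\ge4n$ and $\tilde p_i\ge\frac34\hat p_i$.*

*Proof.* The first three claims hold at $t=0$. Suppose they hold at time $t$. Then the gain in step b) is at most $1/4$, so $\frac34\hat p_i\le\tilde p_i\le1$. Since $\tau_{t+1}>4n$, the root of (11) is below $1$.

After flooring, (11) gives $w_i^2\ge4W$, which is the same as $x_iw_i\ge4$. By (12), $W$ never falls below its initial value $4n^2$. Hence $w_i\ge4n$. □

In particular, $1/x_i\le\sqrt W/2\le\sqrt{n\tau}/2$ and $c_t\le2\sqrt{n/\tau}$.

The increment $\Delta_i$ is the difference of $v\,\mathbb I_{I=i}/x_i$ and $\lambda(\mathbb I_{I=i}-x_i)$, and these two terms have a non-negative product. Therefore

$$E_t\Delta_i=p_i,\qquad E_t\Delta_i^2\le p_i/x_i+\lambda^2x_i. \tag{13}$$

### C. Convergence proofs

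Let $r_i=x_i/x_i^*$ and $K_t=K(x(t))$. Let $M=\sum_i1/x_i^*$, so that $M=SH\ge n^2$. For $C\ge4$, define

$$L=\sum_iw_i\ln r_i=W\,\mathrm{KL}(x\|x^*),\qquad\Phi=L+C\sum_i\frac1{x_i^*}\ln\frac1{\hat p_i}.$$

Then $\Phi\ge L\ge0$. The role of the second term is as follows. An under-polled action may be rewarded far more often than at equilibrium, and this adds variance. The same rewards also increase $w_i$, and the second term charges the variance to that increase. As a result, no Lipschitz constant appears.

**Proposition 2.** *With $\eta_C=1/(4\ln(3C/4))<1/4$,*

$$E_t\Phi_{t+1}-\Phi_t\le-(1-\eta_C)\,S\,K_t+\frac{3CM}{2\tau_t}.$$

*Proof.* *Step 1: flooring does not increase $\Phi$.* Consider the vector with entries $\max\{\tilde w_i,b\}$ as $b$ increases from $0$ to $\tau_{t+1}c_t$. Along this path $b^2\le4W$, so a coordinate that is being raised has $x_i=b/W\le4/b$. Since $\partial L/\partial w_i=\ln r_i$, the derivative of $\Phi$ in that coordinate is at most

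$$\ln\frac4{x_i^*b}-\frac C{x_i^*b}<0.$$

It therefore suffices to bound $\Phi$ at $\tilde w$.

*Step 2: the change in $L$.* The definition of $L$ gives

$$L(\tilde w)-L(w)=\sum_i\Delta_i\ln r_i+\tilde W\,\mathrm{KL}(\tilde x\|x). \tag{14}$$

By (12), $\tilde x_j-x_j=\xi(\mathbb I_{I=j}-x_j)/\tilde W$ and $\tilde W\ge W$. Thus

$$\tilde W\sum_j\frac{(\tilde x_j-x_j)^2}{x_j}\le\frac{\xi^2(1-x_I)}{w_I}. \tag{15}$$

Put $z_i=1/(x_iw_i)\le1/4$. Using (2) and $\xi^2\le v/x_I^2+\lambda^2$, we obtain

$$E_t\big[\tilde W\,\mathrm{KL}(\tilde x\|x)\big]\le\sum_ip_iz_i+\frac{n\lambda^2}W\le\sum_ip_iz_i+\frac M\tau. \tag{16}$$

*Step 3: the change in the second term.* By Lemma 3, $\Delta_i/w_i\ge-1/4$. Also $\lambda^2x_i/w_i^2=\lambda/(\tau w_i)\le1/(4\tau)$. From (13) and $\ln(1+u)\ge u-u^2$,

$$E_t\ln\frac{\tilde p_i}{\hat p_i}=E_t\ln\frac{\tilde w_i}{w_i}-\ln\frac{\tau+1}\tau\ge\frac{3p_i}{4w_i}-\frac5{4\tau}. \tag{17}$$

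*Step 4: monotonicity.* Let $C'=3C/4\ge3$, and note that $1/(x_i^*w_i)=r_iz_i$. Combining (14), (16) and (17),

$$E_t\Phi_{t+1}-\Phi_t\le\sum_ip_i\big[\ln r_i+z_i(1-C'r_i)\big]+\Big(1+\frac{5C}4\Big)\frac M\tau .$$

The last term is at most $3CM/(2\tau)$. The bracket is at most $g(r_i)$, where

$$g(r)=\ln r+\tfrac14\max\{1-C'r,0\}.$$

Since $C'\ge3$, $g(r)$ has the sign of $r-1$. By (3), the sum is at most $S\sum_ix_i^*g(r_i)$.

Let $\psi(r)=r-1-\ln r\ge0$. If $u=C'r\le1$, then

$$\psi(r)\ge\ln C'-1-\ln u\ge\ln C'-u\ge(1-u)\ln C'.$$

Hence $g(r)\le\ln r+\eta_C\psi(r)$ for all $r>0$. The claim follows because $-\sum_ix_i^*\ln r_i=\sum_ix_i^*\psi(r_i)=K_t$. □

**Theorem 2.** *In every environment, the LA of Section V-A has the following properties.*

*(i) For every $T\ge1$,*
$$R_T\le H\Big(2+9\ln\Big(1+\frac T{4n}\Big)\Big).$$

*(ii) Almost surely, $(\hat p(t),x(t))\to(p^*,x^*)$ and $\|x(t)-x^*\|_1=O(t^{-1/2}\ln t)$.*

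*(iii) $\displaystyle\limsup_{T\to\infty}R_T/\ln T\le H_*/2$.*

*(iv) The sequence $\sqrt t\,\|x(t)-x^*\|_1$ is bounded in probability.*

*Proof.* (i) Take $C=4$. Since $\ln u\le u/e$,

$$\Phi_0=4n\sum_i\ln\frac1{nx_i^*}\le\frac{4M}e .$$

Since $\tau_t\ge8$, we have $\sum_{t<T}1/\tau_t\le\frac98\ln(1+T/4n)$. Summing Proposition 2 and using $\Phi_T\ge0$ gives

$$\frac34SR_T\le\frac{4M}e+\frac{27}4M\ln\Big(1+\frac T{4n}\Big).$$

This implies (i), as $M=SH$ and $16/(3e)<2$.

(ii) With $C=4$, Proposition 2 shows that

$$\frac{\Phi_t}{\ln^2\tau_t}+\sum_{s\ge t}\frac{6M}{\tau_s\ln^2\tau_s}$$

is a non-negative supermartingale. Hence $L_t=O(\ln^2t)$ almost surely.

By (13), $E_t\Delta_i^2=O(\sqrt t)$. The martingale strong law then gives

$$\sum_{s<t}\big[\Delta_i(s)-p_i(x_i(s))\big]=o(t)\quad\text{almost surely.} \tag{18}$$

At each time some action has $x_i\le x_i^*$, so $\sum_ip_i(x_i)\ge\min_ip_i^*$. Flooring only increases $W$, and therefore $\liminf W_t/t>0$. Pinsker's inequality now gives $\|x(t)-x^*\|_1^2\le2L_t/W_t=O(t^{-1}\ln^2t)$.

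A coordinate that has just been raised by the floor satisfies $x_i^2W=4$. This is impossible for large $t$, so the floor acts finitely often. Then (18) and continuity give $\hat p_i(t)=w_i(t)/\tau_t\to p_i^*$.

(iii) Fix $\nu>0$ and $C\ge4$. For $0<\delta<\min_ip_i^*$ and an integer $t_0$, define

$$\sigma=\inf\{t\ge t_0:\|\hat p(t)-p^*\|_\infty>\delta\},\qquad\sigma_T=\min\{\sigma,T\}\quad(T\ge t_0).$$

By (ii), $P(\sigma<\infty)\to0$ as $t_0\to\infty$.

Let $t_0$ be large and $t_0\le t<\sigma$. Then the floor does not act, and $\tilde x_j/x_j=1+O(1/t)$ uniformly. The last bound in (2), together with (15), sharpens (16) to

$$E_t\big[\tilde W\,\mathrm{KL}(\tilde x\|x)\big]\le\frac{1+O(1/t)}{2\tau\lambda}\sum_i\frac{1-x_i}{x_i^2}\,E_t\big[(v-\hat p_i)^2\mid I=i\big].$$

The sum is a continuous function of $\hat p$. At $\hat p=p^*$ it equals $S^2H_*$, and there $\lambda=S$. For small $\delta$ and large $t_0$, equation (14) and inequality (3) with $g=\ln$ therefore give

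$$E_tL_{t+1}-L_t\le-SK_t+S(H_*/2+\nu)/\tau_t\qquad(t_0\le t<\sigma).$$

Summing up to $\sigma_T$, we get

$$E\Big[L_{\sigma_T}+S\sum_{t<\sigma_T}K_t\Big]\le S(H_*/2+\nu)\ln T+O(1), \tag{19}$$

where $O(1)$ does not depend on $T$.

By Lemma 3, $\hat p_i(\sigma_T)\ge\min\{4n/\tau_{t_0},\frac34(p_i^*-\delta)\}$. Hence $\Phi_{\sigma_T}\le L_{\sigma_T}+O(1)$. Summing Proposition 2 from $\sigma_T$ onwards gives

$$(1-\eta_C)\,S\,E\sum_{t=\sigma_T}^{T-1}K_t\le EL_{\sigma_T}+\tfrac32CM\,P(\sigma<\infty)\ln T+O(1). \tag{20}$$

Together, (19) and (20) yield

$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le\frac{H_*/2+\nu+\frac32CH\,P(\sigma<\infty)}{1-\eta_C}.$$

Let $t_0\to\infty$, and then let $\nu\to0$ and $C\to\infty$.

(iv) The quadratic form $\Psi(w)=\sum_i(w_i-Wx_i^*)^2/x_i^*$ has partial derivatives $2W(r_i-1)$. Inequality (3) with $g(r)=r-1$ gives $E_t\Psi(\tilde w)\le\Psi(w)+E_t\Psi(\Delta)$.

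For $t_0\le t<\sigma$, the increment $\Delta$ is bounded and the floor does not act. Hence $E\Psi(w(\sigma_T))=O(T)$. On $\{\sigma=\infty\}$, $W_T$ is at least a fixed positive multiple of $T$, and $\Psi(w(T))\ge W_T^2\|x(T)-x^*\|_1^2$. Markov's inequality completes the proof, since $P(\sigma<\infty)$ can be made arbitrarily small. □

**Remark 3.** Part (i) uses the environment only through the inequality $(p_i-p_i^*)(x_i-x_i^*)\le0$. It therefore also holds for discontinuous or history-dependent reward probabilities that obey this inequality.

### D. Lower bounds

An *algorithm* is any rule that chooses $x(t)$ from the past observations and from independent internal randomness.

**Theorem 3.** *Fix any algorithm and any $b\in(0,1)^n$. Put $B=\sum_ib_i$ and $\beta_i=b_i/B$.*

*(i) Suppose that all $b_i\le1/2$, and let $T_0=4/\min_ib_i\beta_i$. For every $T$ there is a Lipschitz environment with $|p_i^*-b_i|\le b_i/3$ for all $i$ in which*
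$$R_T\ge\frac H{5000}\ln\Big(1+\frac T{T_0}\Big).$$

*(ii) For every $\nu>0$ there is a Lipschitz environment with $\|p^*-b\|_\infty\le\nu$ in which*
$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{H_*}2-\nu .$$

Part (i) matches Theorem 2(i) up to a universal factor when $T\ge T_0^2$. Part (ii) shows that the constant in Theorem 2(iii) cannot be lowered near any equilibrium reward vector in $(0,1)^n$.

*Proof.* *The family of environments.* Take $\delta\in(0,1/3]$ such that $d_i:=1-(1+\delta)b_i>0$ for all $i$. Put

$$\kappa=\frac{1+\delta}{1-\delta},\qquad Q=\prod_i[(1-\delta)b_i,(1+\delta)b_i].$$

Let $\chi_i$ equal $1$ on $[0,\kappa\beta_i]$, vanish on $[\kappa^2\beta_i,\infty)$, and be linear in between. For $a\in Q$, let $p_i(u)=a_i\chi_i(u)$. This is a Lipschitz environment. Because $a_i/\sum_ja_j\le\kappa\beta_i$, it has $p^*=a$ and $x_i^*=a_i/\sum_ja_j$.

*The information bound.* Condition on the internal randomness. The history before time $t$ then takes finitely many values. Its likelihood is a polynomial in $a$, and its support does not depend on $a$.

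The score for $a_i$ is a martingale that moves only when action $i$ is polled. Scores for different coordinates are therefore orthogonal. One step adds Fisher information

$$\frac{x_i\chi_i(x_i)}{a_i(1-a_i\chi_i(x_i))}\le\frac{\kappa^3}{Bd_i}$$

about $a_i$.

Let $Q'\subseteq Q$ be any box, with centre $\bar a$ and half-widths $h_i>0$. Give the $a_i$ independent priors on $Q'$ with densities $h_i^{-1}\cos^2(\pi(a_i-\bar a_i)/(2h_i))$. These have Fisher information $\pi^2/h_i^2$.

Let $s_i$ be the derivative in $a_i$ of the joint log-density of $a$ and the history. The $s_i$ are orthogonal, and $Es_i^2\le t\kappa^3/(Bd_i)+\pi^2/h_i^2$. For a smooth function $f(a)$ and any estimator $\hat f$, integration by parts gives $E[(\hat f-f)s_i]=E\,\partial_if$. Bessel's inequality then yields the van Trees bound

$$E(\hat f-f)^2\ge\sum_i\frac{(E\,\partial_if)^2}{t\kappa^3/(Bd_i)+\pi^2/h_i^2}. \tag{21}$$

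*The loss.* Write $K(x)=\sum_j[x_j^*\ln(x_j^*/x_j)-x_j^*+x_j]$. The $j$th term increases in $x_j$ beyond $x_j^*$, and $x_j^*\le\kappa\beta_j$. By (2),

$$K(x(t))\ge\sum_j\frac{(\min\{x_j(t),\kappa\beta_j\}-x_j^*)^2}{2\kappa\beta_j}.$$

On $Q$, the derivative $\partial_ix_j^*$ has constant sign and modulus at least $|\mathbb I_{i=j}-\beta_j|/(\kappa^2B)$. Also $\sum_j(\mathbb I_{i=j}-\beta_j)^2/\beta_j=(1-\beta_i)/\beta_i$. Apply (21) to each $f=x_j^*$ and average over the internal randomness. Under the prior on $Q'$,

$$EK(x(t))\ge\frac1{2\kappa^5}\sum_i\frac{1-\beta_i}{b_i\,(t\kappa^3/d_i+\pi^2B/h_i^2)}. \tag{22}$$

*Proof of (i).* Take $\delta=1/3$ and $Q'=Q$. Then $\kappa=2$, $d_i\ge1/3$ and $\pi^2B/h_i^2\le24T_0$. Since $\sum_i1/b_i\ge n^2/B$, every $a\in Q$ satisfies

$$\sum_i\frac{1-\beta_i}{b_i}\ge\frac12\sum_i\frac1{b_i}\ge\frac13\sum_i\frac1{a_i}=\frac H3 .$$

Thus (22) is at least $(\max_QH)/(4608(t+T_0))$. Sum over $t<T$, and choose an $a$ whose loss is at least the prior average.

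*Proof of (ii).* Let $\ell=\frac1{2\kappa^8}\sum_i(1-\beta_i)d_i/b_i$, and let $0<\ell'<\ell$. Suppose that $\limsup_TR_T(a)/\ln T<\ell'$ for every $a\in Q$.

For fixed internal randomness, the expected loss is a continuous function of $a$ with values in $[0,\infty]$. By Fatou's lemma, $R_T(a)$ is lower semicontinuous. The sets

$$\{a\in Q:R_T(a)\le\ell'\ln T\text{ for all }T\ge N\},\qquad N\ge2,$$

are therefore closed, and they cover $Q$. By Baire's theorem, one of them contains a box $Q'$. On that box, (22) shows that the prior average of $R_T$ is at least $(\ell-o(1))\ln T$. This is a contradiction.

Hence some $a\in Q$ has $\limsup_TR_T(a)/\ln T\ge\ell'$. As $\delta\to0$, the box $Q$ shrinks to $b$, and $\ell-H_*/2\to0$ uniformly on $Q$. Taking $\delta$ small and $\ell'$ close to $\ell$ proves (ii). □

## VI. Conclusion

The LA of Yazidi, Hammer and Leslie solves the NSPP problem exactly once its exploration is removed, and its two updates may run at comparable speeds. A tuning-free LA also achieves logarithmic loss at every horizon, with the optimal worst-case asymptotic constant $H_*/2$. This optimality is over environments with nearly the same equilibrium rewards, and an individual environment with steep reward functions may admit a smaller constant. Adapting to unknown slopes, and finding the optimal tracking error in drifting environments, are questions we leave open.

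## Appendix A: The ODE method for continuous vector fields

The following is the classical compactness argument of Kushner and Clark [13]. It does not require the ODE to have unique solutions.

**Lemma 4.** *Let $z_t$ lie in a compact set $\mathcal K\subset\mathbb R^d$ for all large $t$, and suppose that*

$$z_{t+1}=z_t+\gamma_t\big(f(z_t)+o(1)\big)+e_t.$$

*Assume that $f$ is continuous on $\mathcal K$, that $0<\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, and that $\sum_te_t$ converges. Then every limit point of $(z_t)$ equals $\zeta(0)$ for some solution $\zeta:\mathbb R\to\mathcal K$ of $\dot\zeta=f(\zeta)$.*

*Proof.* Let $s_t=\sum_{k<t}\gamma_k$, and put $Z(s)=z_t$ for $s\in[s_t,s_{t+1})$. Suppose that $z_{t_j}\to z$, and let $Z_j(s)=Z(s_{t_j}+s)$. The assumptions give

$$Z_j(s)=z_{t_j}+\int_0^sf(Z_j(u))\,du+o(1)$$

as $j\to\infty$, uniformly for $s$ in bounded intervals of $\mathbb R$. The integrals are uniformly Lipschitz in $s$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence of $Z_j$ converges locally uniformly to a continuous $\zeta:\mathbb R\to\mathcal K$. Passing to the limit gives $\zeta(s)=z+\int_0^sf(\zeta(u))\,du$. □
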